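\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Measurement bounds for the recovery of block sparse signals by algorithms that ignore the blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Ge proved a block restricted isometry condition for block orthogonal multi-matching pursuit (BOMMP), and presented it as evidence that using block structure is better than ignoring it. We study how large this advantage is when the sensing matrix may be chosen freely. Signals have $l$ blocks of length $d$, of which at most $K\leq l/2$ are nonzero.

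For $d\geq16$ we construct matrices with $O\big(Kd(1+\log(l/K)\log\log d/\log d)\big)$ rows on which ordinary $\ell_1$ minimization stably recovers all such signals. If $\log(l/K)\leq\log d/\log\log d$, this is $O(Kd)$, and no decoder can save more than a constant factor. If $d$ is large enough in terms of $K$ and $l$, then $16K^2d$ rows suffice for ordinary orthogonal matching pursuit (OMP).

For short blocks the advantage is polynomial. Fix $K$ and let $l=2^d$, so that $O(d)$ rows suffice for the BOMMP. Every matrix with the $\ell_1$ null space property on block supports, with a fixed constant less than one, has $\Omega(d^{3/2}/\log d)$ rows. So does every matrix with block restricted isometry constant $\delta_{K+1}\leq3/4$ on which the OMP recovers all such signals in $Kd$ iterations.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 94A12, 46B06, 05C70, 68W40

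\section{Introduction}

In compressed sensing \cite{CRT,Don} one observes
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $A\in\R^{m\times n}$ is known and $e$ is an error, and wants to find a sparse vector $x$ with $m$ as small as possible. Throughout, $n=ld$, and $x$ and $A$ are cut into $l$ blocks $x[i]\in\R^d$ and $A[i]\in\R^{m\times d}$. We call $x$ block $K$-sparse if at most $K$ of its blocks are nonzero. Such a signal has at most $Kd$ nonzero entries. It can therefore be given either to a block algorithm or to a \emph{conventional} algorithm, which is not told about the blocks.

Block algorithms include mixed $\ell_2/\ell_1$ minimization \cite{EM,SPH}, block OMP \cite{EKB} and model-based pursuits \cite{BCDH}. They are usually analysed through the block restricted isometry constant (block-RIC) $\delta_s$ of \cite{EM}. This is the least $\delta$ such that
\[
(1-\delta)\|x\|_2^2\leq\|Ax\|_2^2\leq(1+\delta)\|x\|_2^2\qquad\text{for all block $s$-sparse }x.
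\]
The BOMMP algorithm \cite{XQ}, recalled in Table 1, selects $N\leq K$ blocks per iteration. Chen and Ge \cite{CG} proved that it recovers every block $K$-sparse $x$ from $y=Ax$ within $K$ iterations if
\begin{equation}\label{CG}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}},
\end{equation}
and that at equality the first iteration can miss the support. Gaussian matrices satisfy \eqref{CG} with $m=O(K(K+N)(d+\log l))$. Chen and Ge locate the significance of their result in the gain over algorithms that ignore the blocks. We ask how far this gain goes, measured in rows, when the conventional algorithm is also allowed its best matrix.

The comparisons that we know of do not answer this question. Some compare sufficient conditions \cite{EM,EKB}, and some concern estimation error under random noise \cite{LPGT}. For Gaussian matrices, conventional $\ell_1$ minimization needs on the order of $Kd\log(l/K)$ rows even for one fixed signal \cite{ALMT}, while block algorithms need only $O(K(d+\log(l/K)))$ \cite{EM,BCDH}. For arbitrary matrices, the lower bound $Kd\log(l/K)$ of \cite{LN,FPRU} assumes recovery of \emph{all} $Kd$-sparse vectors. On block supports, packing arguments give only $K(d+\log(l/K))$, the same as for block decoders \cite{DU}. Sparse matrices with fewer than $Kd\log(l/K)$ rows are constructed in \cite{IR,BBC}, but their decoders use the blocks. To our knowledge, neither end of the range from $K(d+\log(l/K))$ to $Kd\log(l/K)$ had been ruled out for stable conventional $\ell_1$ minimization.

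In this paper we rule out both. We say that $A$ has the property $\mathrm{NSP}(K,\rho)$, where $0<\rho<1$, if
\begin{equation}\label{nsp}
\|v_T\|_1\leq\rho\|v_{T^c}\|_1\qquad\text{for all }v\in\ker A\text{ and all sets $T$ of at most $K$ blocks}.
\end{equation}
The norm here is the ordinary $\ell_1$ norm. Thus \eqref{nsp} is the usual stable null space property \cite[Chapter 4]{FR}, required only on block supports. Let $l\geq2K$.

For long blocks, the advantage is at most a constant factor. For $d\geq16$, Theorem \ref{thm:l1} gives matrices with $\mathrm{NSP}(K,1/2)$ and
\begin{equation}\label{upper}
m\leq CKd\left(1+\frac{\log(l/K)\,\log\log d}{\log d}\right).
\end{equation}
When $\log(l/K)\leq\log d/\log\log d$, this is within a constant factor of the $2Kd$ rows needed by any decoder. For $d$ large enough in terms of $K$ and $l$, Theorem \ref{thm:omp} gives matrices with $m\leq16K^2d$ on which the conventional OMP recovers all block $K$-sparse signals. By comparison, \eqref{CG} forces $m\geq d\min\{l,K(K+N)\}/64$.

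For short blocks, the advantage can be polynomial. Theorem \ref{thm:l1low} shows that every matrix with $\mathrm{NSP}(K,\rho)$ satisfies
\begin{equation}\label{lower}
m\geq c(1-\rho)^2Kd\,\frac{\sqrt{\log(l/K)}}{\log(2m)}.
\end{equation}
Theorem \ref{thm:ommp} gives $m\geq c(Kd/N)\sqrt{\log n/\log m}$ if $\delta_{K+1}\leq3/4$ and the conventional counterpart of the BOMMP always succeeds in its first iteration.

For fixed $K$ and $N$ the picture is as follows (Corollary \ref{cor}). Condition \eqref{CG} can be met with $O(d)$ rows for exponentially many blocks. The conventional OMP, run for $Kd$ iterations, can match the BOMMP on such a matrix if $l\leq d^{c/\log\log d}$, and only if $l\leq d^{O(1)}$.

The constructions rest on a hypergraph form of the Ruzsa--Szemer\'edi graphs \cite{RS} of Fischer et al.\ \cite{FLNRRS}. We combine it with expander arguments from \cite{BGIKS,IR}. The lower bounds use classical covering estimates. Our constants are large, and the results concern orders of growth. Remark \ref{rem:open} lists what remains open.

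\begin{center}
TABLE 1\\[2pt]
The BOMMP algorithm
\end{center}
\hrule\smallskip
\noindent\textbf{Input}\quad $y$, $A$, the blocks, and the selection number $N$.\\
\textbf{Initialize}\quad $\Lambda^0=\varnothing$, $r^0=y$.\\
\textbf{For} $k=1,2,\ldots$, until the residual is zero or the iteration limit is reached:\\
\hspace*{2em}form $\Lambda^k$ by adding to $\Lambda^{k-1}$ the $N$ indices $i$ with the largest $\|A[i]'r^{k-1}\|_2$;\\
\hspace*{2em}let $\hat x$ minimize $\|y-Az\|_2$ among the vectors $z$ supported on the blocks in $\Lambda^k$;\\
\hspace*{2em}set $r^k=y-A\hat x$.\\
\textbf{Output}\quad $\hat x$.
\smallskip\hrule\medskip

The conventional orthogonal multi-matching pursuit (OMMP) is this algorithm with each column treated as a block. The OMP is the OMMP with $N=1$.

Section \ref{sec2} fixes the notation and collects four lemmas. Section \ref{sec3} contains the theorems and their proofs.

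\section{Notations and lemmas}\label{sec2}

We write $[l]=\{1,\ldots,l\}$. Logarithms are natural, and $c,C,C_0,C_1$ are positive absolute constants. A prime denotes the transpose. For $T\subseteq[l]$, $A_T$ and $x_T$ consist of the blocks indexed by $T$. If $A_T$ has full column rank, then $A_T^\dagger=(A_T'A_T)^{-1}A_T'$, and $P_T=A_TA_T^\dagger$ is the orthogonal projection onto its range. For a matrix $M$, $\|M\|_F$ is the Frobenius norm, and $\|M\|_{1\to1}$ is the largest $\ell_1$ norm of a column. The letter $g$ denotes a standard Gaussian vector in $\R^m$.

We first recall two known lemmas. The first is due to Maurey \cite{PisM}.

\begin{lem}\label{lem:maurey}
Let $V\subset\R^m$ consist of vectors of Euclidean norm at most $b$, and let $j\geq1$ be an integer. Every point of $\conv V$ is within distance $b/\sqrt j$ of an average of $j$ elements of $V$, with repetitions allowed.
\end{lem}

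Part (a) of the next lemma is the $\ell$-position theorem of Lewis, Figiel, Tomczak-Jaegermann and Pisier. Part (b) is Sudakov's inequality. See \cite[Chapters 2, 3 and 5]{Pis}.

\begin{lem}\label{lem:ell}
{\rm(a)} Every origin-symmetric convex body in $\R^m$ has an invertible linear image $\mathcal B$ with
\[
\E\|g\|_{\mathcal B}=m,\qquad \E\max_{y\in\mathcal B}\langle g,y\rangle\leq C_0\log(2m),
\]
where $\|\cdot\|_{\mathcal B}$ is the norm with unit ball $\mathcal B$.

{\rm(b)} If $y_1,\ldots,y_t\in\R^m$ have pairwise Euclidean distances at least $\theta$, then
$\theta\sqrt{\log t}\leq C_1\E\max_i\langle g,y_i\rangle$.
\end{lem}

The third lemma is the basic piece of both constructions. It gives many blocks with small mutual correlation in the $\ell_1$ sense, while the ratio of rows to block length stays bounded. It adapts the induced matchings of \cite{FLNRRS}. Working modulo an integer, as is done for matching vector families \cite{DGY}, removes boundary effects.

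\begin{lem}\label{lem:rs}
Let $w\geq2$ and $h\geq1$ be integers, and put
\[
\lambda_h=\lceil e^{h/6}/2\rceil,\qquad D_h=(2wh)^{3h+1}/(2w^2).
\]
There are $0$--$1$ matrices $B_1,\ldots,B_{\lambda_h}$ of size $2w^2D_h\times D_h$, with $w$ ones in each column, such that
\begin{equation}\label{rs}
B_i'B_i=wI,\qquad \|B_i'\|_{1\to1}\leq1,\qquad \|B_i'B_j\|_{1\to1}\leq1\quad(i\neq j).
\end{equation}
The same holds for $h=0$ with $\lambda_0=D_0=1$.
\end{lem}

\begin{proof}
For $h=0$ take one column with $w$ ones. Let $h\geq1$. By Hoeffding's inequality, the Hamming distance from a uniform word in $\{0,1\}^{3h}$ to a fixed word lies outside the interval $[h,2h]$ with probability at most $2e^{-h/6}$. Since $(\lambda_h-1)\cdot2e^{-h/6}<1$, we can choose words $b_1,\ldots,b_{\lambda_h}$ one after another so that their distances satisfy
\[
h\leq\Delta_{ij}\leq2h\qquad(i\neq j).
\]

Let $R=2wh$, and index the rows by the group $G=(\Z/R\Z)^{3h+1}$, which has $2w^2D_h$ elements. Define $u_j\in G$ and homomorphisms $\phi_i:G\to\Z/R\Z$ by
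\[
u_j=(1,b_j),\qquad
\phi_i(z_0,z_1,\ldots,z_{3h})=\|b_i\|_1z_0+\sum_{k=1}^{3h}(1-2b_{ik})z_k.
\]
Then $\phi_i(u_i)=0$, and $\phi_i(u_j)=\Delta_{ij}$ for $j\neq i$. Each $\phi_i$ has a coefficient $\pm1$, so it is onto. Hence the set
\[
S_i=\phi_i^{-1}(\{0,1,\ldots,h-1\})
\]
has $|G|h/R=wD_h$ elements. It is invariant under adding $u_i$. The element $u_i$ has order $R$, which is a multiple of $w$. So $S_i$ splits into $D_h$ disjoint progressions $\{z,z+u_i,\ldots,z+(w-1)u_i\}$. Let the columns of $B_i$ be their indicator vectors. Disjointness gives the first two relations in \eqref{rs}.

Let $j\neq i$. On two distinct points of a progression with step $u_j$, the values of $\phi_i$ differ by $k\Delta_{ij}$ for some $1\leq k\leq w-1$, and
\[
h\leq k\Delta_{ij}\leq R-2h.
\]
On two points of $S_i$, they differ by one of $-(h-1),\ldots,h-1$ modulo $R$. Therefore each column of $B_j$ has at most one nonzero entry in the rows $S_i$. This gives the third relation.
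\end{proof}

The last lemma assigns pieces of blocks to \emph{cells}, and gives each piece a \emph{label} within its cell. Part (a) is ordinary lossless expansion. Part (b) is expansion on block supports, in the sense of \cite{IR}.

\begin{lem}\label{lem:hash}
Let $w\geq2$, $\lambda\geq1$, $q\geq\lambda^2$ and $l\geq2K$ be integers. Put
\[
U=[l]\times[q],\quad \kappa=Kq,\quad
p=3+\left\lceil\frac{\log(l/K)}{\log(e\lambda)}\right\rceil,\quad s=wp,\quad M=16w\kappa.
\]
There are maps $\pi_j=(c_j,\gamma_j):U\to[M]\times[\lambda]$, $j\in[s]$, such that
\begin{itemize}
\item[\rm(a)] $\sum_{j=1}^s\big(|S|-|\pi_j(S)|\big)\leq p|S|$ whenever $S\subseteq U$ and $|S|\leq2\kappa$;
\item[\rm(b)] $\sum_{j=1}^s\big(|S|-|c_j(S)|\big)\leq p|S|$ whenever $S\subseteq T\times[q]$ with $|T|=K$.
\end{itemize}
\end{lem}

\begin{proof}
Choose all values of all the maps independently and uniformly. Write $L=l/K$. Then $p\geq4$ and $L\leq(e\lambda)^{p-3}$. Fix $1\leq u\leq2\kappa$ and put $z=2\kappa/u\geq1$.

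For a set $S$ of size $u$, reveal the $su$ values of the maps $c_j$ on $S$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $u/M$. The left side in (b) is the number of repetitions. So the inequality in (b) fails for $S$ with probability at most
\[
\binom{su}{pu}\Big(\frac uM\Big)^{pu}\leq\Big(\frac{ewu}{M}\Big)^{pu}
=\Big(\frac{e}{8z}\Big)^{pu}\leq(ez)^{-pu}.
\]
In the same way, the inequality in (a) fails for $S$ with probability at most $(ez\lambda)^{-pu}$.

There are $\binom{lq}{u}\leq(eLz)^u$ sets of size $u$. Thus (a) fails for one of them with probability at most
\[
\big(L(e\lambda)^{1-p}\big)^u\leq e^{-2u}.
\]
If $z\geq\lambda$, the same bound holds for (b).

If $z<\lambda$, then $u>2Kq/\lambda\geq2K\lambda$. Moreover,
\[
\log(eL)\leq1+(p-3)\log(e\lambda)\leq(p-2)\lambda.
\]
So the number of sets of size $u$ that occur in (b) is at most
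\[
\binom lK\binom\kappa u\leq(eL)^K(ez)^u\leq e^{(p-2)u/2}(ez)^u.
\]
Hence (b) fails for one of them with probability at most $e^{(p-2)u/2}e^{(1-p)u}\leq e^{-2u}$.

The total probability of failure is at most $2\sum_{u\geq1}e^{-2u}<1$.
\end{proof}

\section{Main results}\label{sec3}

\subsection{Long blocks}

We begin with the greedy algorithm, for which Lemma \ref{lem:rs} alone is enough.

\begin{thm}\label{thm:omp}
Let $l>K$ and $w\geq2K$ be integers, let $h=\lceil6\log(2l)\rceil$, and suppose that
\begin{equation}\label{dlong}
d\geq(2wh)^{3h+1}.
\end{equation}
Then there is a matrix $A$ with orthonormal blocks and $m\leq4w^2d$ rows such that the conventional OMP recovers every block $K$-sparse $x$ from $y=Ax$ in at most $Kd$ iterations. Its block-RICs satisfy $\delta_s\leq(s-1)/w$ for $1\leq s\leq w$. In particular, $w=2K$ gives $m\leq16K^2d$ and $\delta_{K+1}\leq1/2$.
\end{thm}

\begin{proof}
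In Lemma \ref{lem:rs} we have $\lambda_h\geq l$ and $D_h\leq d$. Let $q=\lceil d/D_h\rceil$, and let $A[i]$ consist of the first $d$ columns of $w^{-1/2}I_q\otimes B_i$. Then $m=2w^2D_hq\leq4w^2d$, and
\[
A[i]'A[i]=I,\qquad\|A[i]'A[j]\|_{1\to1}\leq1/w\quad(i\neq j).
\]
It follows that $\|A_T'A_T-I\|_{1\to1}\leq(|T|-1)/w$. The spectral norm of a symmetric matrix is at most this norm, which proves the bound on $\delta_s$.

We now verify Tropp's exact recovery condition \cite{Tro}. Let $T$ be a set of $K$ blocks containing the support of $x$, and let $a$ be a column outside $A_T$. By the Neumann series,
\[
\|A_T^\dagger a\|_1\leq\frac{K/w}{1-(K-1)/w}=\frac{K}{w-K+1}<1.
\]
For every nonzero $r$ in the range of $A_T$, therefore,
\[
|\langle a,r\rangle|=|\langle A_T^\dagger a,A_T'r\rangle|<\|A_T'r\|_\infty.
\]
The residual is orthogonal to the columns already selected. By induction, the OMP selects a new column of $A_T$ in each iteration until the residual vanishes. This takes at most $Kd$ iterations, and then $\hat x=x$ because $A_T$ is injective.
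\end{proof}

For comparison, the trace argument of Welch \cite{Wel} gives the cost of condition \eqref{CG}.

\begin{prop}\label{prop:welch}
Let $N\leq K$ and $l\geq NK+1$. If $A$ satisfies \eqref{CG}, then
\[
m\geq\frac{d}{64}\min\{l,K(K+N)\}.
\]
\end{prop}

\begin{proof}
Write $\delta=\delta_{NK+1}$, so that $\delta^2<N/(K+N)\leq1/2$. If $|S|=NK$ and $i\notin S$, then $A_S'A[i]$ has spectral norm at most $\delta$, and so $\|A_S'A[i]\|_F^2\leq d\delta^2$. Averaging over $S$ gives
\[
\sum_{j\neq i}\|A[j]'A[i]\|_F^2\leq\frac{(l-1)d\delta^2}{NK}\leq\frac{ld}{K(K+N)}.
\]
Also $\|A[i]'A[i]\|_F^2\leq(1+\delta)^2d\leq3d$. Hence $\|A'A\|_F^2\leq4l^2d/\min\{l,K(K+N)\}$. Finally, $\tr(A'A)\geq(1-\delta)ld\geq ld/4$, and $(\tr A'A)^2\leq m\|A'A\|_F^2$.
\end{proof}

\begin{rem}
The identity matrix has $ld$ rows. So for long blocks the conventional OMP can work with $d\min\{l,16K^2\}$ rows. This is at most an absolute constant times the number of rows of \emph{any} matrix satisfying \eqref{CG}, for any $N\leq K$. However, \eqref{CG} is only a sufficient condition. For $d=1$ and $N\geq8$, an isometry constant independent of $K$ is known to suffice \cite{Xu,WKLS}. The next theorem allows a comparison with every decoder.
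\end{rem}

\begin{thm}\label{thm:l1}
Let $l\geq2K$ and $d\geq16$. There is a matrix $A$ with
\[
m\leq CKd\left(1+\frac{\log(l/K)\,\log\log d}{\log d}\right)
\]
rows, whose columns have unit $\ell_1$ norm, such that
\begin{equation}\label{robust}
\|v_T\|_1\leq\tfrac12\|v_{T^c}\|_1+\tfrac32\|Av\|_1
\qquad\text{for all }v\in\R^n\text{ and }|T|\leq K.
\end{equation}
Consequently, if $\|e\|_1\leq\varepsilon$ in \eqref{model} and $\hat x$ minimizes $\|z\|_1$ subject to $\|Az-y\|_1\leq\varepsilon$, then
\begin{equation}\label{error}
\|\hat x-x\|_1\leq6\min_{|T|\leq K}\|x_{T^c}\|_1+12\varepsilon.
\end{equation}
\end{thm}

\begin{rem}
Taking $\varepsilon=0$ gives exact recovery of all block $K$-sparse signals. Any decoder that achieves this needs $A_T$ to be injective for $|T|=2K$, and hence $m\geq2Kd$. So Theorem \ref{thm:l1} has the optimal order when $\log(l/K)\leq\log d/\log\log d$. In that range the matrix below has $O(1)$ nonzero entries in each column.
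\end{rem}

\begin{proof}
\emph{The matrix.} Take $w=18$ in Lemma \ref{lem:rs}. Let $h\geq0$ be the largest integer with $\lambda_h^2D_h\leq d$, and write $\lambda=\lambda_h$, $D=D_h$ and $q=\lceil d/D\rceil$. Then $q\geq\lambda^2$ and $d\leq qD\leq2d$. Deleting columns preserves \eqref{robust}, so it suffices to construct a matrix with blocks of length $qD$.

Split each block into $q$ pieces of length $D$, indexed by $\alpha\in U=[l]\times[q]$. Take $\kappa,p,s,M$ and $\pi_j=(c_j,\gamma_j)$ from Lemma \ref{lem:hash}. The matrix $\widetilde A$ has a group of $2w^2D$ rows for each pair $(j,c)\in[s]\times[M]$. The $D$ columns of the piece $\alpha$ carry $B_{\gamma_j(\alpha)}$ in the group $(j,c_j(\alpha))$, for each $j\in[s]$, and zeros elsewhere. Every column has $sw$ ones. Set $A=\widetilde A/(sw)$.

The number of rows is
\[
m=sM\cdot2w^2D=32w^4pKqD\leq64w^4pKd.
\]
By the maximality of $h$,
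\[
\log d<\log(\lambda_{h+1}^2D_{h+1})\leq C(h+1)\log(h+2).
\]
If $h+2<\log d$, this gives $h+1\geq c\log d/\log\log d$. If $h+2\geq\log d$, the same bound holds because $\log\log d\geq1$. Since $\log(e\lambda)\geq(h+1)/6$, we get
\[
p\leq4+C\,\frac{\log(l/K)\log\log d}{\log d}.
\]
This proves the bound on $m$.

\emph{An inequality in one group of rows.} Let $v$ have pieces $v_\alpha$, and put $\nu_\alpha=\|v_\alpha\|_1$. The part of $f=\widetilde Av$ in the group $(j,c)$ is
\[
f_{j,c}=\sum_{\beta:\,c_j(\beta)=c}B_{\gamma_j(\beta)}v_\beta.
\]
Take $c=c_j(\alpha)$ and multiply by $w^{-1}B_{\gamma_j(\alpha)}'$. By \eqref{rs},
\begin{equation}\label{local}
\nu_\alpha\leq
\sum_{\substack{\beta\neq\alpha\\ \pi_j(\beta)=\pi_j(\alpha)}}\nu_\beta
+\frac1w\sum_{\beta:\,c_j(\beta)=c_j(\alpha)}\nu_\beta
+\frac1w\|f_{j,c_j(\alpha)}\|_1.
\end{equation}

\emph{Choice of the inequalities to be added.} It is enough to treat $|T|=K$. Order $U$ so that $\nu_\alpha$ is nonincreasing. Let $U_0=T\times[q]$. Split $U\setminus U_0$, in this order, into sets $U_1,U_2,\ldots$ of size $\kappa$, the last one possibly smaller. Give a pair $(j,\alpha)$ the weight $\nu_\alpha$. Call the pair
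\begin{itemize}
\item \emph{repeated} if $\alpha\in U_0\cup U_1$ and $\pi_j(\alpha)=\pi_j(\beta)$ for an earlier $\beta\in U_0\cup U_1$;
\item \emph{crowded} if $\alpha\in U_0$ and $c_j(\alpha)=c_j(\beta)$ for an earlier $\beta\in U_0$.
\end{itemize}
By Lemma \ref{lem:hash}(a), for every $u$ the first $u$ elements of $U_0\cup U_1$ occur in at most $pu$ repeated pairs. The weights are nonincreasing, so summation by parts shows that the repeated pairs have total weight at most $p\|v\|_1$. By Lemma \ref{lem:hash}(b), the same is true of the crowded pairs.

Let $E$ be the set of pairs in $[s]\times U_0$ that are neither repeated nor crowded. Then
\begin{equation}\label{left}
\sum_{(j,\alpha)\in E}\nu_\alpha\geq s\|v_T\|_1-2p\|v\|_1.
\end{equation}

\emph{Summation.} Add \eqref{local} over $E$. Distinct pairs in $E$ use distinct groups of rows, because none is crowded. Hence the second terms add up to at most $(s/w)\|v\|_1=p\|v\|_1$, and the third terms to at most $\|f\|_1/w=s\|Av\|_1$. For the same reason, each pair $(j,\beta)$ appears at most once in the first terms.

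Suppose that $(j,\beta)$ appears in the first term for $(j,\alpha)\in E$, and that $\beta\in U_0\cup U_1$. Since $(j,\alpha)$ is not repeated, $\beta$ comes after $\alpha$, and so $(j,\beta)$ is repeated. These pairs contribute at most $p\|v\|_1$.

Now let $i\geq2$. By Lemma \ref{lem:hash}(a) applied to $U_0\cup U_i$, at most $2p\kappa$ pairs $(j,\beta)$ with $\beta\in U_i$ satisfy $\pi_j(\beta)\in\pi_j(U_0)$. Each has weight at most $\kappa^{-1}\sum_{\alpha\in U_{i-1}}\nu_\alpha$. Summed over $i\geq2$, these pairs contribute at most $2p\|v\|_1$.

Together with \eqref{left}, we obtain
\[
s\|v_T\|_1\leq6p\|v\|_1+s\|Av\|_1.
\]
As $s=18p$, this reads $\|v_T\|_1\leq\frac13\|v\|_1+\|Av\|_1$, which is \eqref{robust}.

Finally, let $v=\hat x-x$ and $|T|\leq K$. Then $\|Av\|_1\leq2\varepsilon$, and $\|\hat x\|_1\leq\|x\|_1$ gives $\|v_{T^c}\|_1\leq\|v_T\|_1+2\|x_{T^c}\|_1$. By \eqref{robust}, $\|v_T\|_1\leq2\|x_{T^c}\|_1+6\varepsilon$. Inequality \eqref{error} follows.
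\end{proof}

When $K$ and $\log l$ are bounded by a fixed power of $d$, the number of rows in Theorem \ref{thm:l1} is optimal for the guarantee \eqref{robust} up to a factor $O(\log\log d)$. This follows from the next proposition, whose counting argument is close to the lower bound in \cite{IR}.

\begin{prop}\label{prop:opt}
Let $l\geq2K$. If the columns of $A$ have $\ell_1$ norm at most $1$ and \eqref{robust} holds, then $m\geq Kd$ and
\[
m\geq\frac{Kd\log\lfloor l/K\rfloor}{37\log(2m+1)}.
\]
\end{prop}

\begin{proof}
By \eqref{robust}, $A_T$ is injective for $|T|=K$, so $m\geq Kd$. Let
\[
j=\lfloor36m/(Kd)\rfloor+1\leq37m/(Kd).
\]
Define the type of a column $a$ by rounding each entry of $ja$ toward zero. A type is an integer vector of $\ell_1$ norm at most $j$, so there are at most $(2m+1)^j$ types. It suffices to show that $t=\lfloor l/K\rfloor\leq(2m+1)^j$.

Suppose not, and take $t$ disjoint sets of $K$ blocks. They cannot each contain a type that occurs nowhere outside the set. So for one such set $T$, every column $a_i$ of $A_T$ has the type of some column $b_i$ outside $A_T$. Let $Z$ have the columns $a_i-b_i$. Each of them has $\ell_1$ norm at most $2$ and $\ell_\infty$ norm at most $2/j$, so $\|Z\|_F^2\leq4Kd/j$.

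For $\xi\in\{\pm1\}^{Kd}$ we have $Z\xi=Av$ with $\|v_T\|_1=Kd$ and $\|v_{T^c}\|_1\leq Kd$. Thus \eqref{robust} gives $\|Z\xi\|_1\geq Kd/3$. Averaging over $\xi$,
\[
(Kd)^2/9\leq m\,\E\|Z\xi\|_2^2=m\|Z\|_F^2\leq4mKd/j.
\]
This contradicts the choice of $j$.
\end{proof}

\subsection{Short blocks}

Proposition \ref{prop:opt} depends on measuring the noise in $\ell_1$. The lower bounds of this subsection concern noiseless measurements, and they separate the conventional algorithms from the BOMMP. The first is about success in the first iteration, the property that \cite{CG} establishes for the BOMMP under \eqref{CG}.

\begin{thm}\label{thm:ommp}
Let $l>K$, $N\geq1$ and $\delta_{K+1}\leq3/4$. Suppose that for every block $K$-sparse $x$ with $Kd$ nonzero entries, the first iteration of the conventional OMMP with $N$ selections, applied to $y=Ax$, selects an index in the support of $x$ for some way of breaking ties. Then
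\begin{equation}\label{ommp}
m\geq c\,\frac{Kd}{N}\sqrt{\frac{\log n}{\log m}}.
\end{equation}
In particular, \eqref{ommp} holds with $N=1$ if $\delta_{K+1}\leq3/4$ and the conventional OMP recovers every block $K$-sparse signal in $Kd$ iterations.
\end{thm}

\begin{proof}
Note that $m\geq(K+1)d\geq2$. We show that a fixed linear map keeps many columns apart, although it sends them into the convex hull of few points.

We first claim that, for each $T$ with $|T|=K$, fewer than $2N$ columns $a$ satisfy $\|A_T^\dagger a\|_1>2N$. Suppose that $a_1,\ldots,a_{2N}$ do. Put $f_i=A_T^\dagger a_i$ and
\[
\sigma=\frac1{2N}\sum_{i=1}^{2N}\xi_i\operatorname{sign}(f_i),
\]
where the $\xi_i$ are independent random signs. Changing $\xi_i$ changes $\langle f_i,\sigma\rangle$ by $\|f_i\|_1/N>2$. So $|\langle f_i,\sigma\rangle|>1$ with probability at least $1/2$, and for some choice of signs this holds for at least $N$ indices $i$.

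For that choice, let $x$ be supported on $T$ with $x_T=(A_T'A_T)^{-1}\sigma$. Then
\[
\|A_T'Ax\|_\infty=\|\sigma\|_\infty\leq1,\qquad\langle a_i,Ax\rangle=\langle f_i,\sigma\rangle.
\]
So $N$ columns have strictly larger correlation with $Ax$ than every column of $A_T$. This remains true after a small perturbation that makes all entries of $x_T$ nonzero. It contradicts the hypothesis, and the claim is proved.

Let $P$ be the average of $P_T$ over all $T$ with $|T|=K$. These symmetric matrices have equal trace, so they lie in an affine space of dimension less than $m^2$. By Carath\'eodory's theorem, $P$ is a convex combination of the $P_T$ for at most $m^2$ sets $T$. Let $V$ consist of the vectors $\pm2Nb$, where $b$ is a column of one of these $A_T$. Then $|V|\leq2m^3$, and the elements of $V$ have squared norm at most $8N^2$. Since $P_Ta=A_T(A_T^\dagger a)$, the claim gives
\begin{equation}\label{hull}
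Pa\in\conv V\qquad\text{for all but at most $2Nm^2$ columns }a.
\end{equation}

Next, $A_TA_T'\preceq2P_T$, and averaging gives $(K/l)AA'\preceq2P$. Put $\tau=Kd/(128m)$. Let $Q$ be the spectral projection of $P$ for the eigenvalues below $\tau$. Summing over the columns,
\[
\sum_a\|Qa\|_2^2=\tr(QAA')\leq\frac{2l}{K}\,m\tau=\frac n{64}.
\]
Thus at least $n/2$ columns satisfy $\|Qa\|_2^2\leq1/32$. For two different such columns $a$ and $b$, we have $\|a-b\|_2^2\geq2(1-\delta_{K+1})\geq1/2$ and $\|Q(a-b)\|_2^2\leq1/8$. Therefore
\begin{equation}\label{sep}
\|Pa-Pb\|_2\geq\tau\|(I-Q)(a-b)\|_2>\tau/2.
\end{equation}

Let $j=\lceil128N^2/\tau^2\rceil$. By Lemma \ref{lem:maurey}, $\conv V$ is covered by at most $(2m^3)^j$ balls of radius $\tau/4$. It follows from \eqref{hull} and \eqref{sep} that
\[
n/2-2Nm^2\leq(2m^3)^j.
\]
Since $j\geq N$ and $m\geq2$, we get $n\leq4(2m^3)^j\leq m^{6j}$. Finally $j\leq2^{22}N^2m^2/(Kd)^2$, which proves \eqref{ommp}.

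For the last statement, an OMP run that recovers a vector with $Kd$ nonzero entries in $Kd$ iterations must select a correct index every time.
\end{proof}

For $\ell_1$ minimization we need no isometry condition and no normalization of the columns.

\begin{thm}\label{thm:l1low}
Let $l\geq2K$ and $0<\rho<1$. Every matrix $A$ with the property $\mathrm{NSP}(K,\rho)$ satisfies
\[
m\geq c(1-\rho)^2Kd\,\frac{\sqrt{\log(l/K)}}{\log(2m)}.
\]
\end{thm}

\begin{proof}
The hypothesis depends only on $\ker A$, and $m\log(2m)$ increases with $m$. So we may assume that $A$ has rank $m$. Let
\[
\mathcal B=\{Az:\|z\|_1\leq1\},\qquad\text{so that}\qquad\|y\|_{\mathcal B}=\min\{\|z\|_1:Az=y\}.
\]
After multiplying $A$ on the left by an invertible matrix, we may assume that $\mathcal B$ satisfies the conclusion of Lemma \ref{lem:ell}(a). All columns of $A$ lie in $\mathcal B$.

For $v\in\R^n$, choose $z$ with $Az=Av$ and $\|z\|_1=\|Av\|_{\mathcal B}$. Applying \eqref{nsp} to $v-z$ gives
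\begin{equation}\label{quot}
\|v_T\|_1\leq\|z_T\|_1+\rho\|v_{T^c}\|_1+\rho\|z_{T^c}\|_1
\leq\rho\|v_{T^c}\|_1+\|Av\|_{\mathcal B}\qquad(|T|\leq K).
\end{equation}

Take $t=\lfloor l/K\rfloor\geq2$ disjoint sets of $K$ blocks, and put
\[
\theta=\frac{2C_0C_1\log(2m)}{\sqrt{\log t}}.
\]
For one of these sets $T$, every column $a_i$ of $A_T$ is within Euclidean distance $\theta$ of some column $b_i$ outside $A_T$. Otherwise each set would contain a column farther than $\theta$ from all columns outside it. These $t$ points of $\mathcal B$ would contradict Lemma \ref{lem:ell}(b).

Let $k=Kd$, and let $Z\in\R^{m\times k}$ have the columns $a_i-b_i$. For $\xi\in\R^k$ we have $Z\xi=Av$ with $v_T=\xi$ and $\|v_{T^c}\|_1\leq\|\xi\|_1$. Hence, by \eqref{quot},
\begin{equation}\label{Z}
(1-\rho)\|\xi\|_1\leq\|Z\xi\|_{\mathcal B}\leq2\|\xi\|_1,
\qquad\|Z\|_F^2\leq k\theta^2.
\end{equation}

Now let $\xi$ be a standard Gaussian vector in $\R^k$. For $\beta>0$, let $\Pi$ be the orthogonal projection onto the span of the right singular vectors of $Z$ with singular values above $\beta$. Its rank is at most $k\theta^2/\beta^2$. By \eqref{Z},
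\[
\E\|Z\Pi\xi\|_{\mathcal B}\leq2\sqrt k\,\E\|\Pi\xi\|_2\leq2k\theta/\beta.
\]
The Gaussian vector $Z(I-\Pi)\xi$ has covariance at most $\beta^2I$. Adding a suitable independent centred Gaussian vector to it produces a copy of $\beta g$. By Jensen's inequality,
\[
\E\|Z(I-\Pi)\xi\|_{\mathcal B}\leq\beta\,\E\|g\|_{\mathcal B}=\beta m.
\]
Take $\beta=\sqrt{2k\theta/m}$. The lower bound in \eqref{Z} now yields
\[
\sqrt{2/\pi}\,(1-\rho)k\leq\E\|Z\xi\|_{\mathcal B}\leq2\sqrt{2k\theta m},
\]
that is, $m\geq(1-\rho)^2k/(4\pi\theta)$. Since $l/K<t+1\leq t^2$, we have $\log t\geq\frac12\log(l/K)$. The theorem follows.
\end{proof}

Combining the constructions with the lower bounds gives the comparison announced in the introduction.

\begin{cor}\label{cor}
Fix $K\geq N\geq1$ and $1/2\leq\rho<1$. Let $d\to\infty$ with $l=l(d)\geq2NK$. Implied constants may depend on $K$, $N$ and $\rho$.
\begin{itemize}
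\item[\rm(i)] If $\log l=O(d)$, there are matrices with $O(d)$ rows that satisfy \eqref{CG}. On them the BOMMP recovers all block $K$-sparse signals.
\item[\rm(ii)] Consider matrices that satisfy \eqref{CG} and on which the conventional OMP recovers all block $K$-sparse signals in $Kd$ iterations. They can have $O(d)$ rows if $\log l\leq\log d/(112\log\log d)$, and only if $\log l=O(\log d)$. For $l=2^d$ they have $\Omega(d^{3/2}/\sqrt{\log d})$ rows.
\item[\rm(iii)] Matrices with $\mathrm{NSP}(K,\rho)$ can have $O(d)$ rows if $\log l=O(\log d/\log\log d)$, and only if $\log l=O(\log^2d)$. For $l=2^d$ they have $\Omega(d^{3/2}/\log d)$ rows.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) is standard. Let $A$ have independent centred Gaussian entries of variance $1/m$, and let $|T|=s$. With probability at least $1-2e^{-m\eta^2/2}$, the singular values of $A_T$ are within $\sqrt{sd/m}+\eta$ of $1$ \cite[Chapter 9]{FR}. A union bound over the at most $l^s$ sets $T$, with $s=NK+1$, gives \eqref{CG} once $m\geq CK(K+N)(d+\log l)$. Recovery then follows from \cite{CG}.

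For the construction in (ii), apply Theorem \ref{thm:omp} with $w=2NK^2$. Then $\delta_{NK+1}\leq1/(2K)$, so \eqref{CG} holds. To check \eqref{dlong}, note that $h\leq14\log l$. When $\log d\geq28w$, the assumption on $l$ therefore gives
\[
(3h+1)\log(2wh)\leq56\log l\cdot2\log\log d\leq\log d.
\]
Condition \eqref{CG} implies $\delta_{K+1}<1/\sqrt2<3/4$, so the other assertions in (ii) follow from the last statement of Theorem \ref{thm:ommp}. Part (iii) follows from Theorems \ref{thm:l1} and \ref{thm:l1low}.
\end{proof}

\begin{rem}\label{rem:open}
Three questions are left open.

First, the bounds do not match for short blocks. For fixed $K$ and $l=2^d$, we have shown only that the least number of rows compatible with $\mathrm{NSP}(K,1/2)$ is $\Omega(d^{3/2}/\log d)$ and $O(d^2\log\log d/\log d)$.

Second, Theorem \ref{thm:l1low} degenerates as $\rho\to1$, so it does not cover exact $\ell_1$ recovery without a margin. Likewise, Theorem \ref{thm:ommp} does not cover greedy runs that miss the support at first and recover it with extra iterations.

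Third, the factor $\log\log d$ in \eqref{upper} comes from the size of $D_h$ in Lemma \ref{lem:rs}. For $w=2$, the matrices $B_i$ are induced matchings of linear size in a graph. Making $D_h$ polynomial in $\lambda_h$ would give polynomially many such matchings, and to our knowledge their existence is an open problem.
\end{rem}

\end{document}
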